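# Sliding-Window Cost Guarantees Force Nearly Linear Policy Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hard cost budgets are often imposed on every $n$ consecutive rounds, and not only on fixed episodes of length $n$. For fixed episodes, Naram, Durisi, Zecchin, and Simeone obtain policy regret $O(\sqrt{nKT\log K})$ with $K$ actions and bandit feedback, against comparators that repeat one action whenever the budget permits. We show that no such bound extends to sliding windows. The minimax regret stays linear in $T$ up to a horizon exponential in $n$. For small budget levels, this holds even if the learner's budget exceeds the comparator's by any given constant factor. For fixed $n$, the regret is $\Omega(T/\log^{3/2}T)$, which rules out every rate $T^\alpha$ with $\alpha<1$. Both bounds use memoryless rewards and costs, and two actions that differ in a single round. The proofs choose the costs so that the budget rule itself stores and adds multi-digit numbers. A complementary upper bound shows that the horizon needed for learning is $2^{\Theta(n)}$ and that the regret is $T/(\log T)^{\Theta(1)}$.**

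## I. Introduction

### A. Motivation

A guarantee given episode by episode does not protect the boundaries between episodes. A device may spend one budget at the end of a frame and the next budget immediately afterwards, doubling the nominal load over that interval. Thermal limits, rate limits, and limits on bursts of errors are therefore naturally stated for all windows of a given length.

The online conformal episodic agent (OCEA) of [1] enforces its budget by falling back on a zero-cost action whenever one more round could exceed it. This rule works just as well for sliding windows. Moreover, no action appears to have lasting consequences, since $n$ idle rounds restore the entire budget. One might thus expect the stronger guarantee to cost at most a change from $\sqrt T$ to $T^{2/3}$. We show that the loss is far larger.

### B. Related Work

The closest results fall into three groups.

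*Policy regret with resets or bounded memory.* For episodes of length $n$, the analysis in [1] applies EXP3 [2] and gives regret at most $2.63\sqrt{nKT\ln K}$. Against constant actions, bounded memory permits regret $O(T^{2/3})$ [3], and this exponent is tight [4]. The linear lower bound of [3], cited in [1] to justify resets, needs rewards with unbounded memory.

*Online learning with budgets and windows.* Adversarial bandits with a single global budget suffer linear regret [5], but there the budget never returns. Window conditions are used to restrict the benchmark in [6], [7]. Exact window constraints on the learner are studied in [8] for stochastic linear bandits with a known feasible set. There, the regret is $\widetilde O(\sqrt T)$ when feasible histories can be connected in boundedly many rounds.

*Stateful comparators.* Feige, Koren, and Tennenholtz [9] prove a bandit lower bound $\Omega(T/\log^{3/2}T)$ against specially designed finite-state policies. For $K$ policies with $S$ states, they give the upper bound $O(\sqrt{KS}\,T\log\log T/\log^{1/4}T)$. Polynomial rates are possible when state transitions are revealed and the comparators can be imitated cheaply [10]. The statistical argument in our Theorem 2 is adapted from [9], which builds on the multiscale noise of [4]. Theorem 3 uses the random restarts and random time scale of [9]. Our new ingredient makes one fixed budget rule both carry a large state and prevent the learner from tracking it.

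### C. Contributions

We keep the comparator rule of [1] and the feedback used by OCEA, and we let the window slide. Our results are the following.

- The regret is $\Omega(\min\{T,2^{cn}\})$ for every budget level in $(0,1)$. For small levels, this survives a constant-factor increase of the learner's budget (Theorem 1).
- The regret is $\Omega(T/\log^{3/2}T)$ for a fixed window, with costs taken from a finite set that does not depend on $T$ (Theorem 2).
- An exponential horizon suffices, and an inverse power of $\log T$ is achievable for the regret per round (Theorem 3).
- Both types of lower bound hold for binary outage costs if rewards and costs may depend on the current episode's history, as in [1] (Proposition 1).

## II. Problem Formulation

### A. Setting

The action set $\mathcal A$ has $K\ge3$ elements, including a zero-cost action $A^\star$. An *instance* is a sequence of functions $r_t,c_t:\mathcal A\to[0,1]$, $t\in[T]$, with $c_t(A^\star)=0$. It is fixed in advance and unknown to the learner. After selecting $A_t$, the learner observes only $r_t(A_t)$ and $c_t(A_t)$. We say that round $t$ is *played* if $A_t\ne A^\star$.

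This is the information that OCEA uses. In the notation of [1], the state is $X_t=t$ and the reward and cost functions are unknown. The restriction matters: if $r_t$ and $c_t$ were revealed in full, the comparators could be simulated, and the switching-cost reduction of [10] would give regret of order $\sqrt T$.

### B. Design Criteria

Fix a window length $n$ and a budget level $D\in(0,1)$, and write $\theta=Dn-1$. The *load* before round $t$ is
$$z_t=\sum_{s=t-n+1}^{t-1}c_s(A_s),$$
where rounds $s\le0$ cost nothing. The comparator with nominal action $a$ selects $a$ if its own load is at most $\theta$, and selects $A^\star$ otherwise. It thus spends at most $Dn$ in every window.

For an integer $\lambda\ge1$, a policy is *$\lambda$-feasible* if, on every instance, it almost surely spends at most $\lambda Dn$ in every window. Since the next cost could always equal one, such a policy plays only when
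$$z_t\le\lambda Dn-1.\tag{1}$$

The policy regret is the total reward of the best comparator minus the learner's expected total reward. Let $\mathfrak R_T(\lambda)$ be its minimax value over $\lambda$-feasible policies and instances, and let $\mathfrak R_T=\mathfrak R_T(1)$.

## III. Decision Making With Sliding-Window Guarantees

Our lower bounds use random instances, so we may fix the learner's internal randomness. In this section, $A^\star$ earns no reward in these instances. Two actions $a_1,a_2$ have identical rewards, and identical costs except in one round. Any further actions are copies of $a_1$. A uniform hidden index $\chi\in\{1,2\}$ determines which comparator the rewards favor.

### A. Arithmetic With the Budget Rule

Divide time into episodes of $n$ positions. For a given comparator, the *content* of a position is the cost paid at its latest visit, which is zero if that round was not played. The comparator plays a position exactly when the contents of all *other* positions sum to at most $\theta$.

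Group consecutive positions into *cells*, and give any remaining positions zero cost. Assign each cell a weight $\omega\in(0,1)$, with the weights summing to $\theta$. Between visits, the total content of a cell will be $\omega+\delta u$, where $\delta>0$ is small and the integer $u$ is the cell's *offset*. The sum $y$ of all offsets is the *excess*, so that the total content is $\theta+\delta y$.

All integers multiplying $\delta$ will be bounded independently of $\delta$ and $T$. We choose $\delta$ last, so that these multiples are smaller in magnitude than every weight and all costs lie in $[0,1]$.

A *pin* is a cell with one position. It is always played, because the load there is $\theta-\omega+O(\delta)<\theta$. The instance can therefore set its offset freely.

A *digit cell* has positions $0,\dots,q-1$. It is *marked* $a$ if only position $a$ has nonzero content. It is *primed with step $g$* if its contents are
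$$(\delta g,\dots,\delta g,\ \omega-(q-1)\delta g),$$
in which case its offset is zero. Three operations are available.

**Lemma 1.** *Let a comparator enter a digit cell with excess $y$.*

1. *(Write.) Suppose the cell is marked $a$ with offset $u$, and each position $b$ costs $\omega+\delta\xi(b)$. If $y>0$ and $y-u+\xi(a)>0$, the mark remains $a$ and the offset becomes $\xi(a)$.*
2. *(Prime.) Suppose the costs equal the contents of a cell primed with step $g$. If $y\le-qg$, the cell becomes primed.*
3. *(Read.) Suppose the cell is primed with step $g$, and each position $b$ costs $\omega-\delta bg$. If $0<y\le qg$, the cell becomes marked $a=\lceil y/g\rceil-1$ and the excess becomes $y-ag$. Raising these costs does not change the mark.*

*Proof:* See Appendix A. ∎

A *register* consists of $L$ consecutive digit cells with steps $q^{L-1},\dots,q,1$. Reading a primed register from excess $1+v$, where $0\le v<q^L$, marks the base-$q$ digits of $v$ and leaves excess $1$. This is the usual successive approximation of analog-to-digital conversion.

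Each episode contains, in order, $h=\lceil Dn\rceil$ data pins, a control pin, a register $\mathsf P$, a second control pin, and a register $\mathsf Q$. A *frame* consists of three episodes with the following schedule.

| Episode | First control offset | $\mathsf P$ | Second control offset | $\mathsf Q$ |
|---|---|---|---|---|
| 1 | $\Lambda$ | write | $1-\Lambda$ | read |
| 2 | $-1$ | prime | $1+\Lambda$ | write |
| 3 | $-\Lambda$ | read | $0$ | prime |

The two latest control offsets sum to $\Lambda$ during each write, to $-\Lambda$ during each priming, and to $1$ during each read. No other offset depends on $\Lambda$. Hence, a large enough $\Lambda$ ensures the hypotheses for writing and priming. The data pins have offset zero in episodes 2 and 3.

One initial episode precedes the frames. Its costs are the contents at the end of a frame in which $\mathsf P$ stores zero. They sum to less than $\theta$, so every position is played. There are $N=\lfloor (T-n)/(3n)\rfloor$ frames, and all unspecified rewards and costs are zero.

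### B. Linear Regret Over an Exponential Horizon

Set
$$q=36\lambda,\qquad L=\Big\lfloor\frac{n-h-2}{2q}\Big\rfloor,\qquad \ell=L-\lceil\log_q n\rceil.$$
Both registers have $L$ cells. Each data pin and each cell of $\mathsf P$ has weight $w=\theta/(h+L+1)$. The other cells share the remaining weight $w$ equally.

In episode 1 of each frame, draw the offsets of all data pins, and the values $\xi(b)$ at all positions of $\mathsf P$, independently and uniformly from $\{0,\dots,q^\ell-1\}$. A comparator incurs $h+L$ of these offsets, selected by its current marks. Their sum $v<nq^\ell\le q^L$ is read into $\mathsf Q$.

In episode 2, write $\xi(b)=bg$ in the cell of $\mathsf Q$ with step $g$. The total offset of $\mathsf Q$ becomes $v$, so episode 3 reads $v$ into $\mathsf P$.

The two actions differ only at the first data pin of the first frame, where they receive independent offsets. From frame 2 on, episode 1 pays reward one at every data pin, and at the position marked by comparator $\chi$ in each of the last $\ell$ cells of $\mathsf P$.

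Missing a single summand makes the next $\ell$ rewarded positions uniformly random. Recovering them requires either more budget than the learner has or an exponentially unlikely guess.

**Theorem 1.** *Let either $\lambda=1$ and $D_0\in(0,1)$, or $\lambda\ge2$ and $D_0=1/(100\lambda)$. There are $c>0$ and $n_0$, depending only on $\lambda$ and $D_0$, such that*
$$\mathfrak R_T(\lambda)\ge c\min\{T,2^{cn}\}$$
*for all $n\ge n_0$, $2/n\le D\le D_0$, and $T\ge7n$.*

*Proof:* See Appendix B. ∎

The proof uses the learner's constraint only inside episodes. The bound therefore also applies to learners that obey only the per-episode constraint of [1].

### C. Nearly Linear Regret for a Fixed Window

In the previous instance, a lucky guess eventually succeeds and is recognized. We now make success unrecognizable.

Take $q=3$. Let $\mathsf P$ have one cell, and let $\mathsf Q$ have $L=\lceil\log_3(2h+5)\rceil$ cells, the last of which is the *reward cell*. After $\mathsf Q$, append a pin called the *gate* and a digit cell $\mathsf Z$ with step $3$. The cell $\mathsf Z$ follows the schedule of $\mathsf Q$. This uses $h+3L+9$ positions.

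The gate and the data pins each have weight $w=\theta/(h+5/4)$, and the other cells share $w/4$. When setting the costs of episodes 1 and 2, raise the weight of the reward cell by $w/2$ and lower that of the gate by $w/2$. The weights still sum to $\theta$ on entering any cell except the gate. The gate is still always played, since its load is at most $\theta-w/2+O(\delta)$.

The *random pins* of frame $i$ are the data pins in its first episode and the gate in the preceding episode. Their offsets are independent and uniform on $\{0,1,2\}$, with sum $U_i$. The gate has offset zero in episodes 1 and 2. Draw also independent uniform permutations $\sigma_i$ of $\{0,1,2\}$.

A comparator whose register $\mathsf P$ is marked $p$ goes through frame $i$ as follows.

- *Episode 1.* Write $\xi(b)=b$ in $\mathsf P$. Then $\mathsf Q$ reads $p+U_i\le2h+4<3^L$, so the reward cell is marked $G=(p+U_i)\bmod3$. In this read, add $\delta(3\sigma_i(b)+2)$ to the cost of each position $b$ of the reward cell. Once the gate's old offset $u\in\{0,1,2\}$ is cleared, the excess is $3\sigma_i(G)+3-u$. Thus $\mathsf Z$ reads $\sigma_i(G)$.
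- *Episodes 2 and 3.* Write zero offsets in $\mathsf Q$ and $\xi(b)=b$ in $\mathsf Z$. Then $\mathsf P$ reads $\sigma_i(G)$.

The two actions differ only in the first write of $\mathsf P$, where $a_2$ has $\xi(0)=1$. The marks of comparator $\chi$ in the reward cell therefore satisfy
$$G_1=\chi-1+U_1,\qquad G_{i+1}=\sigma_i(G_i)+U_{i+1}\pmod 3.\tag{2}$$

To define the rewards, let
$$k=1+\lceil\log_2N\rceil,\qquad s=\frac1{32\sqrt k},\qquad \gamma=\frac{s}{4k}.$$
Attach an independent variable with density $e^{-|x|/s}/(2s)$ to each dyadic subinterval of $[2^{k-1}]$. Let $W_i$ be the sum over the $k$ intervals containing $i$. With further independent variables $\zeta_{i,b}$ of the same law, put
$$Y_i(b)=\tfrac12+W_i+\zeta_{i,b}+\gamma\,\mathbb 1\{b=G_i\}.\tag{3}$$
Each random pin pays reward one. In episode 1 of frame $i$, position $b$ of the reward cell pays $\phi(Y_i(b))/4$, where $\phi$ clips to $[0,1]$.

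**Theorem 2.** *Suppose that $Dn>1$, $n\ge h+3\lceil\log_3(2h+5)\rceil+9$, and $T\ge4n$. Then*
$$\mathfrak R_T\ge\frac{2^{-13}N}{(1+\lceil\log_2N\rceil)^{3/2}}=\Omega\Big(\frac{T}{n\log^{3/2}T}\Big).$$

*Proof:* See Appendix C. ∎

The hypothesis holds for every fixed $D\in(0,1)$ and all large $n$. It holds, for example, for $D=1/4$ and $n=24$.

### D. A Sublinear Upper Bound

A *restart* idles for $n$ rounds and draws an action and a subset of $[n]$ uniformly. In the next $n$ rounds, it selects that action at the drawn positions whenever its load is at most $\theta$, and idles otherwise. It then follows the comparator rule for that action. With probability at least $1/M$, where $M=K2^n$, the draw matches a given comparator. The two then coincide until the next restart.

Let $1/\epsilon\ge2$ be an integer, $d=M\epsilon^{-4}$, and $T_j=2n\epsilon^{-1}d^{2j}$. Draw $j$ uniformly from $\{0,\dots,\epsilon^{-3}-1\}$. Divide time into blocks of length $T_{j+1}$, each consisting of $d$ runs of $d$ slots of length $T_j$.

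A run with *target* $\beta$ restarts in its first slot. It restarts in any later slot for which the average reward since the previous restart is below $\beta$. In each block, a fresh copy of EXP3 chooses the runs' targets from $\{0,\epsilon,\dots,1-\epsilon\}$.

**Theorem 3.** *This policy is $1$-feasible, and its regret is at most $7\epsilon T$ whenever*
$$T\ge2n\epsilon^{-2}\big(K2^n\epsilon^{-4}\big)^{2/\epsilon^3}.$$

*Proof:* See Appendix D. ∎

Fix $K$, $D$, and a small enough tolerance. By Theorems 1 and 3, the horizon beyond which $\mathfrak R_T/T$ stays below the tolerance is $2^{\Theta(n)}$. With fixed episodes, it is $O(n)$. For fixed $n$ and $D$ as in Theorem 2, we also obtain
$$\Omega\big((\log T)^{-3/2}\big)\le\frac{\mathfrak R_T}{T}\le O\Big(\Big(\frac{\log\log T}{\log T}\Big)^{1/3}\Big).$$

## IV. Application to Outage Costs

Both applications in [1] use costs in $\{0,1\}$, and they allow rewards and costs to depend on the history of the current episode. In that model, the memory can replace the arithmetic of Section III. Let $\mathfrak R_T^{\rm out}$ be the minimax regret for such instances under the sliding-window constraint. Put $B=\lfloor Dn\rfloor$ and $m=\min\{B,n-B\}$.

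**Proposition 1.** *If $1\le B\le n-4$ and $T\ge4n$, then $\mathfrak R^{\rm out}_T$ satisfies the bound of Theorem 2, and*
$$\mathfrak R_T^{\rm out}\ge\frac n8\min\Big\{\Big\lfloor\frac Tn\Big\rfloor-1,\ \Big\lfloor\frac{2^{m/2}}{2m+2}\Big\rfloor\Big\}.$$

*Proof:* See Appendix E. ∎

Resetting the history at each episode is therefore not enough for the guarantee of [1]. That guarantee also depends on resetting the budget.

## V. Conclusion

Moving from fixed episodes to sliding windows changes the learning horizon from linear to exponential in the window length, and the regret from $O(\sqrt T)$ to $T/(\log T)^{\Theta(1)}$. We have not determined the power of the logarithm. Our memoryless constructions use nonbinary costs, with exponentially small differences in Theorem 1. Whether polynomial rates are possible when costs are both binary and memoryless is not settled here.

## Appendix A: Proof of Lemma 1

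*Write.* Before position $a$, the load is $\theta+\delta y>\theta$. At $a$, it is $\theta-\omega+\delta(y-u)<\theta$. After $a$, it is $\theta+\delta(y-u+\xi(a))>\theta$. So exactly position $a$ is played.

*Prime.* At position $b$, the load is at most $\theta+\delta(y+bg)\le\theta$. So every position is played.

*Read.* If the earlier positions of the cell were not played, the load at $b\le q-2$ is $\theta+\delta(y-(b+1)g)$. At $b=q-1$, it is $\theta-\omega+O(\delta)$. The first position played is therefore $a=\lceil y/g\rceil-1$. Afterwards, the load is at least $\theta+\delta(y-ag)>\theta$, and this remains true with higher costs. ∎

## Appendix B: Proof of Theorem 1

For large $n$, we have $\ell\ge5L/6$ and $\ell=\Omega(n)$. If $\lambda\ge2$, we also have $h\le L$. Put $\rho=6\lambda\ell$.

In episode 1 of a frame, each data pin and each position of $\mathsf P$ costs at least $w$. By (1), the learner plays at most $1+(\lambda Dn-1)/w$ of these rounds. For $\lambda=1$, this equals $h+L+2$. For $\lambda\ge2$, since $Dn\le2\theta$, it is at most $1+2\lambda(2L+1)\le5\lambda L$. In both cases,
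$$\#\{\text{data pins played}\}+\#\{\text{positions of }\mathsf P\text{ played}\}\le h+\rho.\tag{4}$$

Let $\mathcal E_i$ be the event that, in each of frames $1,\dots,i$, the learner fails to observe at least one of the $h+L$ random offsets incurred by comparator $\chi$. The observations through frame 1 are independent of $\chi$, and only one action can be selected at the first data pin. Hence $\Pr[\mathcal E_1]\ge1/2$.

Partition $\mathcal E_i$ according to which variable is the first one missed in frame $i$. Changing its value affects neither membership in that part nor the observations through frame $i$. Indeed, the variable appears in only one cost, and the rewards of frame $i$ depend only on $\chi$ and earlier frames. The variable is uniform modulo $q^\ell$ and enters $v$ additively. Thus, given $\mathcal E_i$ and the observations, the $\ell$ rewarded marks of frame $i+1$ are independent and uniform. They are also independent of that frame's costs.

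Condition on $\mathcal E_i$, these observations, and the costs of frame $i+1$. We bound two quantities.

*Reward.* Consider a rewarded cell, given the marks of the earlier rewarded cells. Let $m$ be the number of its positions that the learner would play if it saw only zero rewards there. The expected reward is $m/q$. The expected number of plays is at least
$$\sum_{j=0}^{m-1}(1-j/q)\ge m/2.$$
So the expected reward in $\mathsf P$ is at most $2/q$ times the expected number of plays there. By (4), the expected reward of the frame is at most $h+2\rho/q=h+\ell/3$. Comparator $\chi$ earns $h+\ell$.

*Recovery.* If $\mathcal E_{i+1}$ fails, the learner plays all data pins and finds all $\ell$ rewarded marks within $\rho$ plays. Fix positive integers $j_1,\dots,j_\ell$. The probability that, for every $r$, the mark of cell $r$ is found on the $j_r$th play in that cell is at most $q^{-\ell}$. There are $\binom\rho\ell$ tuples with sum at most $\rho$. Therefore,
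$$\Pr[\mathcal E_{i+1}^c\mid\mathcal E_i]\le\binom\rho\ell q^{-\ell}\le\Big(\frac e6\Big)^\ell\le2^{-\ell}.$$

It follows that $\Pr[\mathcal E_i]\ge1/4$ for $i\le2^{\ell-2}$. Comparator $\chi$ collects every available reward, so no frame has negative regret against it. Hence,
$$\mathfrak R_T(\lambda)\ge\frac\ell6\min\{N-1,2^{\ell-2}\}.$$
Finally, $T\ge7n$ implies $N-1\ge T/(10n)$, and $\ell=\Omega(n)$. ∎

## Appendix C: Proof of Theorem 2

We let the learner observe the unclipped value $Y_i(b)$ whenever it plays the corresponding round. Throughout, plays in the reward cell refer to episode 1.

Suppose the learner plays all $h+1$ random pins of a frame and one position of the reward cell. Its load at the remaining positions of that cell exceeds $(h+3/2)w>\theta$. So it cannot play a second one.

Let $\mathcal S_i$ be the event that, in frame $i$, the learner plays all random pins and position $G_i$. We first show that
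$$\Pr[\mathcal S_i^c]\ge e^{-1}\Pr[\mathcal S_i].\tag{5}$$

Consider an outcome in $\mathcal S_i$ and its transcript through the reward cell of frame $i$. Call frame $j$ *regular* if all its random pins and one position $b_j$ of the reward cell are played. Let $\tau$ be the least index such that frames $\tau,\dots,i$ are regular and
$$b_{j+1}=\sigma_j(b_j)+U_{j+1}\pmod3,\qquad \tau\le j<i.$$
The transcript determines $\tau$. The transitions in (2) are bijections, so $G_j=b_j$ throughout $[\tau,i]$. Modify the outcome according to the first applicable case.

1. If $\tau=1$, flip $\chi$.
2. If a random pin of frame $\tau-1$ was not played, add one modulo $3$ to the first such offset. This changes $G_{\tau-1}$. Add $\gamma$ to $\zeta_{\tau-1,b}$ at the old mark and subtract $\gamma$ at the new mark, so that $Y_{\tau-1}$ is unchanged.
3. Otherwise, at most one position of the reward cell was played in frame $\tau-1$. It was not $G_{\tau-1}$, by the minimality of $\tau$. Exchange the values of $\sigma_{\tau-1}$ at $G_{\tau-1}$ and at the first other unplayed position.

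In each case $G_\tau$ changes, so that now $G_j\ne b_j$ throughout $[\tau,i]$. Partition this interval into its maximal dyadic subintervals, of which there are at most $2k$, and add $\gamma$ to their variables. By (3), this restores every observed $Y_j(b_j)$.

Within the transcript, only unobserved costs have changed. The new outcome thus has the same transcript and lies in $\mathcal S_i^c$.

The map is injective: the transcript determines $\tau$ and the case, and each modification can then be undone. It preserves the probability of the discrete variables. On the continuous variables, it is piecewise a translation of $\ell_1$-norm at most $(2k+2)\gamma\le s$. The density therefore falls by at most a factor $e$, which proves (5).

Now condition on all variables except $\zeta_{i,0},\zeta_{i,1},\zeta_{i,2}$. This determines the random pins played in frame $i$ and the first position played in its reward cell. Define $\psi(x)=\mathbb E\,\phi(1/2+x+\zeta_{i,0})$. The conditional regret against comparator $\chi$, on the random pins and the reward cell of frame $i$, is

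- zero on $\mathcal S_i$;
- at least $1-3/4$ if a random pin is skipped;
- at least $\big(\psi(W_i+\gamma)-\psi(W_i)\big)/4\ge0$ otherwise.

Each Laplace variable has variance $2s^2$. By Chebyshev's inequality, each of $|W_i|$ and $|\zeta_{i,0}|$ exceeds $1/8$ with probability at most $1/8$. No clipping occurs when both are at most $1/8$. So the conditional regret is at least $\gamma/8$ on $\mathcal S_i^c\cap\{|W_i|\le1/8\}$.

By (5), this event has probability at least $1/(1+e)-1/8\ge1/8$. Each frame therefore contributes at least $\gamma/64=2^{-13}k^{-3/2}$. ∎

## Appendix D: Proof of Theorem 3

The policy obeys (1) with $\lambda=1$, so it is feasible. Truncating the horizon to a multiple of $T_{1/\epsilon^3}$ costs at most $\epsilon T$.

Fix the best comparator. Let $\mu_j$ be its average reward on the aligned interval of length $T_j$ containing a uniformly random round. These averages form a reverse martingale in $[0,1]$. Its increments are orthogonal, so $\sum_j\mathbb E(\mu_j-\mu_{j+1})^2\le1$. For the random $j$ chosen by the policy,
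$$\mathbb E(\mu_j-\mu_{j+1})^2\le\epsilon^3.\tag{6}$$

Consider a block on which the comparator has average reward $\mu$ and slot averages $\nu_i$. If $\mu\le3\epsilon$, the regret per round is at most $3\epsilon$. Otherwise, fix a target $\beta\in[\mu-3\epsilon,\mu-2\epsilon]$.

Call a slot *bad* if it begins an interval of slots, within its run, on which the comparator's average is below $\mu-\epsilon$. Choosing such intervals greedily from left to right covers the bad slots by disjoint intervals. On each interval $I$, Jensen's inequality gives $\sum_{i\in I}(\nu_i-\mu)^2\ge\epsilon^2|I|$. So a run has at most $\epsilon^{-2}\sum_i(\nu_i-\mu)^2$ bad slots.

A matching restart loses at most $2n=\epsilon T_j$ against the comparator. If it occurs in a slot that is not bad, it is therefore the last restart of the run. The expected number of restarts is thus at most $M$ plus the number of bad slots.

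Among the slots governed by one restart, those other than the last have average reward at least $\beta$. Hence, the expected regret per round of a run with target $\beta$ is at most
$$3\epsilon+\frac Md+\frac1{d\epsilon^2}\sum_i(\nu_i-\mu)^2.$$
By (6), this averages to at most $5\epsilon$.

Each run begins by emptying the window. After fixing the restart randomness, the normalized rewards of the runs under all targets form a fixed table in $[0,1]$. For such a table with $d$ rounds and $K'$ arms, tuned EXP3 has regret at most $2.63\sqrt{dK'\ln K'}$ [2, Cor. 3.2]. With $K'=1/\epsilon$, this is at most $\epsilon d$. Adding the three contributions gives $7\epsilon T$. ∎

## Appendix E: Proof of Proposition 1

With binary costs, a comparator plays exactly when its load is at most $B-1$.

*Fixed window.* Number the positions from $0$, and call the first position played in an episode its *entry*. Costs may depend on the entry $x$, and we use two choices.

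- Put cost one exactly at $y,\dots,y+B-1$, where $x\le y\le4$. The comparator pays all of these costs, because any previous run of $B$ ones began at $x$ and expires in time. Its next entry is $y$.
- Put zero cost everywhere. Its next entry is $0$.

Use an initial episode to give comparators $1$ and $2$ the entries $0$ and $1$. In the three episodes of frame $i$, apply in turn the maps
$$x\mapsto2+\sigma_i(x)\quad(x\in\{0,1,2\}),\qquad (2,3,4)\mapsto(2,3,0),\qquad (0,2,3)\mapsto(1,2,0).$$
Other entries lead to zero costs. The entries of comparator $\chi$ at the starts of frames satisfy $G_1=\chi-1$ and $G_{i+1}=\sigma_i(G_i)+2\pmod 3$.

Pay $\phi(Y_i(x))/4$ at the entry round of episode 1 if $x\in\{0,1,2\}$, and pay nothing elsewhere. In each frame, the learner obtains information about only one pair $(Y_i(x),\sigma_i(x))$, which we reveal in full. Appendix C now applies with no random pins and $U_i=2$ for $i\ge2$.

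*Exponential horizon.* Draw independent uniform subsets $S_1,S_2\subseteq[m]$, numbering positions from $1$. In the first episode, $a_j$ costs one exactly on $S_j\cup\{m+1,\dots,m+B-|S_j|\}$. Later, all actions other than $A^\star$ always cost one. Comparator $j$ then plays exactly these $B$ positions in every later episode.

From episode 2 on, each of the last $n-m\ge n/2$ rounds pays one, whatever the action, if the positions played in $[m]$ are exactly $S_\chi$. All other rewards are zero.

With probability at least $1/2$, the first $m$ rounds reveal at most $m/2$ coordinates of $S_\chi$. Condition on such observations, on $\chi$, and on the other set. For each of the $m+1$ values of $|S_\chi|$, the learner's guesses up to its first success follow a fixed list. So its first $J$ guesses contain $S_\chi$ with probability at most $J(m+1)2^{-m/2}$.

For $J$ equal to the minimum in the statement, this is at most $1/2$. Comparator $\chi$ collects every reward, so the regret is at least $nJ/8$. ∎

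## AI Statement

This paper was written by Claude (Anthropic). The proofs have not been machine-checked.
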